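# Error bounds of sample-based critical gains for least-mean-squares algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest constant gain at which the least-mean-squares (LMS) algorithm is mean-square stable depends on fourth-order moments of the design vector, which in practice are replaced by sample means. We determine what this substitution returns, with errors that depend on neither the dimension nor the covariance spectrum. When quadratic forms of the design vector concentrate, the sample-based Lyapunov gain lies asymptotically between the true energy gain and the true critical gain. Its position is set by one explicit statistic of the sample eigenvalues. Correcting for this statistic gives consistent estimates of the critical gain and the steady-state prediction error, even with far fewer samples than dimensions. In contrast, the sample-based energy gain can tend to zero, and for mixtures of two Gaussians no estimator has a dimension-free guarantee.

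## I. Introduction

Constant gain LMS is a basic tool of adaptive filtering and regression, and its gain must be chosen below a stability limit. Early rules for this limit used only second-order moments [1]. The exact limit for independent Gaussian design vectors was found in [2], [3] and recently revisited in [4]. For general independent design vectors, a sufficient fourth-order condition was used in [5], and the exact limit was expressed as a generalized eigenvalue in [6], [7]. Liu and Clark [8] gave a *Lyapunov criterion*, with a free weighting matrix, and a simpler *energy criterion*, with the identity matrix. They applied both to measured data by replacing expectations with sample means.

However, it is not clear what that replacement computes. In dimension $m$, the Lyapunov criterion involves order $m^4$ moments and inverts an operator built from the covariance, whose sample version may be singular. The sample-based gain is also the exact stability limit of LMS run by resampling the stored data, and that algorithm has been studied. Standard guarantees are governed by the largest sample norm [9]. Risk bounds for sub-Gaussian data allow an unspecified multiple of the inverse trace [10]. The trace rule arises for orthogonally invariant data with bounded spectrum in proportional dimension [11], and a stylized single-spike model shows that repeated samples impose their own restriction [12]. To our knowledge, no earlier result identifies the sample-based limit for general spectra or recovers the population limit from it.

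This work does both, uniformly over all dimensions and covariances. We use the leave-one-out method of random matrix theory [13]. The correction that appears resembles the diagonal shift of high-dimensional kernel matrices [14].

Section II states and proves the error bounds and shows that they cannot hold for all sub-Gaussian designs. Section III evaluates them on examples, and Section IV concludes.

## II. Error Bounds of Sample-Based Gains

We consider measurements $z_k=h_k^T\theta^*+\epsilon_k$ and the recursion

$$\hat\theta_k=\hat\theta_{k-1}-a h_k(h_k^T\hat\theta_{k-1}-z_k).$$

The $h_k$ are independent copies of $h\in\mathbb R^m$, which has law $\mu$ and finite fourth moments. The noise is independent of the design and IID, with mean zero and variance $\sigma^2$. The estimate moves only in the range of $H=\mathbb E[hh^T]\ne0$. We restrict everything to that range, so that $H\succ0$ and linearly dependent elements are allowed. The eigenvalues of $H$ are $\lambda_1\ge\lambda_2\ge\cdots$.

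Symmetric matrices carry the trace inner product, and $\mathcal L_HP=HP+PH$. The Lyapunov criterion of [8] asks for $P\succ0$ and $0<\chi<2/a$ with

$$a\,\mathbb E[hh^TPhh^T]-\mathcal L_HP\preceq-\chi P. \tag{1}$$

Define the *critical gain* $a_*$ and the *energy gain* $a_E$ by

$$\frac1{a_*}=\sup_{P=P^T\ne0}\frac{\mathbb E(h^TPh)^2}{2\operatorname{tr}(PHP)},\qquad \frac1{a_E}=\sup_{v\ne0}\frac{\mathbb E[\|h\|^2(v^Th)^2]}{2v^THv}. \tag{2}$$

Cauchy–Schwarz and the choice $P=I$ give $a_E\le a_*\le2/\operatorname{tr}H$.

The second-moment map $\mathcal TP=\mathbb E[(I-ahh^T)P(I-ahh^T)]$ is self-adjoint and preserves positive semidefiniteness. Its spectral radius is therefore its largest eigenvalue, which is below one exactly when $a<a_*$ (cf. [6], [7]). Since (1) reads $\mathcal TP\preceq(1-a\chi)P$, it is feasible exactly when $a<a_*$. With $P=I$, it is feasible exactly when $a<a_E$.

Let $K$ be the integral operator on $L^2(\mu)$ with kernel

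$$\langle xx^T,\mathcal L_H^{-1}(yy^T)\rangle=\int_0^\infty(x^Te^{-tH}y)^2\,dt. \tag{3}$$

Then $K=\mathcal A\mathcal L_H^{-1}\mathcal A^*$ with $(\mathcal AP)(x)=x^TPx$, so $\|K\|=1/a_*$.

For $a<a_*$, the limiting second-moment matrix $X$ of the parameter error solves $\mathcal L_HX=a\mathbb E[(h^TXh+\sigma^2)hh^T]$. Thus $e(x)=x^TXx+\sigma^2$ satisfies $e=\sigma^2+aKe$, and

$$\lim_{k\to\infty}\mathbb E(z_k-h_k^T\hat\theta_{k-1})^2=\sigma^2\langle1,(I-aK)^{-1}1\rangle. \tag{4}$$

Let $\Pi$ be the orthogonal projection onto constants and $J=I-\Pi$. For $u\ge0$, put

$$F(u)=\|K+uJ\|.$$

This function is nondecreasing and 1-Lipschitz, and $F(0)=1/a_*$.

Hats denote the same objects for the empirical law of $n$ independent samples $h_1,\dots,h_n$. In particular, $\hat a_*$ and $\hat a_E$ are the gains obtained from sample means. We identify functions on the sample with vectors in $\mathbb R^n$, with inner product $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$. Then

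$$\hat K_{ij}=\frac1n\int_0^\infty(h_i^Te^{-t\hat H}h_j)^2dt,\qquad\|\hat K\|=1/\hat a_*.$$

Summing over the nonzero eigenvalues of $\hat H$, define

$$\delta=\frac1n\sum_{k,l}\frac{\hat\lambda_k\hat\lambda_l}{\hat\lambda_k+\hat\lambda_l},\qquad \tilde K=\hat K-\delta\hat J. \tag{5}$$

Both are functions of the Gram matrix and have no tuning parameter.

Our assumption is that, for some $q>2$ and $L<\infty$, every symmetric $A$ satisfies

$$\|h^TAh-\operatorname{tr}(AH)\|_{L^q}\le L\|H^{1/2}AH^{1/2}\|_F. \tag{Q}$$

This condition is preserved by linear maps of $h$. It holds for $h=b+\Gamma\xi$, with arbitrary $b$ and $\Gamma$, when $\xi$ has independent standardized entries with bounded moments of order $2q$. This follows from [13, Lemma B.26] and Rosenthal's inequality, with $L$ depending only on $q$ and the moment bound.

**Theorem 1.** *Assume (Q). There are $c=c(q)>0$ and $C=C(q,L)$ such that, for all $m$, $H$ and $n$, the following hold with probability at least $1-Cn^{-c}$.*

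*(i) The sample-based gain satisfies $|1/\hat a_*-F(\delta)|\le Cn^{-c}\operatorname{tr}H$.*

*(ii) It lies between the two population gains:*

$$(1-Cn^{-c})\,a_E\le\hat a_*\le(1+Cn^{-c})\,a_*.$$

*(iii) The corrected gain $\tilde a=1/\lambda_{\max}(\tilde K)$ satisfies $|\tilde a/a_*-1|\le Cn^{-c}$.*

*(iv) If $\vartheta\ge Cn^{-c}$ and $0<a\le(1-\vartheta)a_*$, then*

$$\big|\langle1,(I-a\tilde K)^{-1}1\rangle_n-\langle1,(I-aK)^{-1}1\rangle\big|\le C\vartheta^{-2}n^{-c}.$$

*Proof:* Scale so that $\operatorname{tr}H=1$. The constants $c(q)$ and $C(q,L)$ may change between lines, and $O(\cdot)$ refers to operator norms with such constants. We may assume that $n$ is large in terms of $q$ and $L$. Set

$$N=n^\nu,\qquad \nu=\min\Big\{\frac1{16},\frac{q-2}{3q+2}\Big\},\qquad r=\frac Nn.$$

Assumption (Q) extends to all complex square matrices with constant $2L$. It also gives

$$\|h^TPh\|_{L^q}\le C(\operatorname{tr}PHP)^{1/2},\qquad\|(v^Th)^2\|_{L^q}\le Cv^THv. \tag{6}$$

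**Step 1: Splitting the kernel.** Insert the weights $e^{-2rt}$ and $1-e^{-2rt}$ in (3) to write $K=K^++K^-$. Split $\hat K=\hat K^++\hat K^-$ in the same way. All four operators are positive semidefinite and have nonnegative kernels. Integration gives

$$(K^-1)(x)=\tfrac r2x^T(H+r)^{-1}x,\qquad(\hat K^-1)_i=\tfrac r2h_i^T(\hat H+r)^{-1}h_i. \tag{7}$$

Put $\tau=\mathbb E(K^-1)(h)\le1/2$. Since $\|rH(H+r)^{-1}\|_F^2\le r$, assumption (Q) yields

$$\|K^-1-\tau\|_{L^q}\le L\sqrt r. \tag{8}$$

Let $f$ be centered with $\|f\|_{L^2}=1$. By (Q) and duality, $Y=H^{-1/2}\mathbb E[f(h)hh^T]H^{-1/2}$ has $\|Y\|_F\le L$. In an eigenbasis of $H$,

$$\langle f,K^-f\rangle=\sum_{k,l}\frac{2r\lambda_k\lambda_l\,Y_{kl}^2}{(\lambda_k+\lambda_l)(\lambda_k+\lambda_l+2r)}\le\frac{L^2r}2.$$

Together with (8), this shows that

$$K^-=\tau\Pi+O(\sqrt r). \tag{9}$$

Next, take $g=K^+1=\frac12\|x\|^2-K^-1$, which is positive for $x\ne0$. By (2), (6) and (8),

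$$\mathbb E[g(h)(v^Th)^2]\le\beta\,v^THv,\qquad\beta=1/a_E-\tau+C\sqrt r.$$

Set $v=e^{-tH}x$ and integrate against $e^{-2rt}$ to get $K^+g\le\beta g$. The Schur test gives

$$\|K^+\|+\tau\le1/a_E+C\sqrt r. \tag{10}$$

**Step 2: Sampling the regularized part.** Define the features

$$\phi(x)=\mathcal L_{H+r}^{-1/2}(xx^T),\qquad\psi(x)=(\phi(x),1).$$

Let $\Psi e=\langle\psi(\cdot),e\rangle\in L^2(\mu)$, and let $\hat\Psi e$ be its restriction to the sample. Put $\Sigma=\Psi^*\Psi$ and $\hat\Sigma=\hat\Psi^*\hat\Psi$. With $W_w=\operatorname{diag}(I,w)$, we have $\Psi W_w\Psi^*=K^++w\Pi$. Moreover,

$$\|\Psi e\|_{L^q}\le C\|e\|,\qquad\|\Sigma\|_F\le C. \tag{11}$$

The first bound follows from (6). For the second, $\Sigma$ is the sum of a bounded rank-one operator and the covariance of $\phi(h)$. By (Q), this covariance is dominated by the diagonal operator with entries $\frac12L^2\sqrt{\lambda_k\lambda_l}$, whose Frobenius norm is at most $L^2/2$.

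Call $x$ *regular* if

$$|(K^-1)(x)-\tau|\le1/N\quad\text{and}\quad\sqrt r\,x^T(H+r)^{-1/2}x\le2.$$

At $x=h$, the last quadratic form has mean at most one and $L^q$ fluctuation at most $L\sqrt r$. With (8) and Markov's inequality, $h$ is irregular with probability

$$p\le C(N\sqrt r)^q\le C/(nN).$$

For regular $x$, equation (7) and the arithmetic–geometric mean inequality give

$$x^T(H+r)^{-1}x\le3/r,\qquad\|\phi(x)\|^2\le\tfrac12\big(x^T(H+r)^{-1/2}x\big)^2\le2/r. \tag{12}$$

We use the following dimension-free bound [15, Theorem 3.1]. Suppose that $\|y\|\le M$ almost surely and $\|\mathbb Eyy^T\|\le1$. Then $n$ independent copies satisfy

$$\mathbb E\Big\|\frac1n\sum_iy_iy_i^T-\mathbb Eyy^T\Big\|\le C_0M\sqrt{\frac{\log n}n}$$

whenever the right side is below one, where $C_0$ is absolute.

Apply this to $(H+r)^{-1/2}h$ and to $\psi(h)/C$, both set to zero when $h$ is irregular. The resulting bound is $C\sqrt{\log n/N}$. By Hölder's inequality, (6) and (11), the truncation changes the second moments by at most $Cp^{1-2/q}$.

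Markov's and Chebyshev's inequalities now give an $\eta=Cn^{-c}$ with $\eta\ge1/N\ge\sqrt r$, and an event $\mathcal E$ of probability at least $1-\eta$, on which all samples are regular and

$$(1-\eta)(H+r)\preceq\hat H+r\preceq(1+\eta)(H+r),\quad\|\hat\Sigma-\Sigma\|\le\eta,\quad\operatorname{tr}\hat H\le2. \tag{13}$$

Since $A\mapsto\mathcal L_A$ preserves order, (7) and (13) imply on $\mathcal E$ that

$$\hat K^+=\hat\Psi W_0\hat\Psi^*+O(\eta),\qquad\max_i|(\hat K^-1)_i-\tau|\le C\eta. \tag{14}$$

The symmetric matrix $\hat K^-$ has nonnegative entries. Hence its operator norms on $\ell^2$ and $\ell^\infty$ are at most $\tau+C\eta\le1$.

We also split $\delta$. Put

$$\delta^-=\frac1n\int_0^\infty(1-e^{-2rt})\big(\operatorname{tr}\hat He^{-t\hat H}\big)^2dt.$$

On $\mathcal E$, we have $0\le\delta-\delta^-\le(\operatorname{tr}\hat H)^2/(2nr)\le2/N$. Since $\hat H$ has rank at most $n$, Cauchy–Schwarz gives $\delta^-\le\langle1,\hat K^-1\rangle_n$. Thus

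$$\delta\le\tau+C\eta. \tag{15}$$

**Step 3: The remaining part acts as $\delta$ on centered functions.** Fix a function $f$ with $\mathbb Ef(h)=0$ and $|f|\le1$, and write $f_i=f(h_i)$. We claim that

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1n\sum_i|(\hat K^-f)_i-\delta f_i|\Big]\le\frac CN. \tag{16}$$

For $\operatorname{Re}\zeta\ge0$ and $\zeta\neq0$, let

$$B_{ij}(\zeta)=\tfrac1nh_i^T(\hat H+\zeta)^{-1}h_j,\qquad b=\tfrac1n\operatorname{tr}B,\qquad\Delta_i=\sum_j|B_{ij}|^2f_j-|b|^2f_i.$$

Here $B=G(G+\zeta)^{-1}$, where $G_{ij}=h_i^Th_j/n$. Therefore $\|B\|\le1$ and $|\Delta_i|\le2$. Plancherel's identity gives

$$(\hat K^-f)_i-\delta^-f_i=\frac n\pi\int_0^\infty\big[\Delta_i(\mathrm i\omega)-\Delta_i(r+\mathrm i\omega)\big]d\omega. \tag{17}$$

The range $\omega\le1/(nN)$ contributes at most $C/N$.

For $\omega\ge N^2/n$, we have

$$\|B(\mathrm i\omega)-B(r+\mathrm i\omega)\|_F\le N^{-1}\|B(\mathrm i\omega)\|_F.$$

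Consequently,

$$\sum_{i,j}\big||B_{ij}(\mathrm i\omega)|^2-|B_{ij}(r+\mathrm i\omega)|^2\big|\le\frac CN\|B(\mathrm i\omega)\|_F^2.$$

On $\mathcal E$, we also have $\pi^{-1}\int_0^\infty\|B(\mathrm i\omega)\|_F^2d\omega=\frac12\operatorname{tr}\hat H\le1$ and $|b|\le2/(n\omega)$. This range therefore contributes at most $C/N$ after averaging over $i$.

For the remaining frequencies and $\zeta\in\{\mathrm i\omega,r+\mathrm i\omega\}$, we will prove

$$\mathbb E[\mathbf 1_{\mathcal E}|\Delta_i(\zeta)|]\le CN^5n^{-1/2}. \tag{18}$$

Their contribution is then at most $CN^7n^{-1/2}\le C/N$, which establishes (16).

For an index set $S$ with $|S|\le2$, put

$$\hat H_S=\frac1n\sum_{k\notin S}h_kh_k^T,\qquad R_S=(\hat H_S+\zeta)^{-1},\qquad A_S=H^{1/2}R_SH^{1/2}.$$

Let $\mathcal E_S=\{H\preceq2(\hat H_S+r)\}$. This event does not involve the samples in $S$. It contains $\mathcal E$, because (12) gives $h_kh_k^T/n\preceq(3/N)(H+r)$ for regular $h_k$.

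Write $|R_S|=(R_S^*R_S)^{1/2}$ and $Z=H^{1/2}|R_S|^{1/2}$. On $\mathcal E_S$,

$$\|Z\|^2\le2(1+r/\omega)\le4N^2,\qquad\|Z\|_F^2\le1/\omega\le nN.$$

Since $A_S=ZUZ^T$ with $U$ unitary,

$$\|A_S\|\le4N^2,\qquad\|A_S\|_F,\ \big\|H^{1/2}|R_S|H^{1/2}\big\|_F\le2N^{3/2}\sqrt n. \tag{19}$$

Removing one more sample changes $A_S$ by a rank-one matrix. On $\mathcal E$, its nuclear norm is at most $8N^2$. Below, errors are measured in the norm $\mathbb E[\mathbf 1_{\mathcal E}|\cdot|]$. Each use of (Q) is conditional on the samples outside $S$, after enlarging $\mathcal E$ to $\mathcal E_S$.

*Diagonal terms.* Let $s_i=h_i^TR_ih_i/n$. The Sherman–Morrison formula gives

$$B_{ii}=1-\frac1{1+s_i},\qquad B_{ij}=\frac{h_i^TR_ih_j}{n(1+s_i)}.$$

Both $s_i$ and $\operatorname{tr}A_S$ lie in the closed right half-plane. There, $s\mapsto1/(1+s)$ is bounded by one and is 1-Lipschitz.

By (Q), (19) and the rank-one bound, $s_i$ is within $CN^2n^{-1/2}$ of $\operatorname{tr}A_\emptyset/n$, which does not depend on $i$. Averaging over $i$ shows that $|B_{ii}|^2$ is within $CN^2n^{-1/2}$ of $|b|^2$.

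*Off-diagonal terms.* We have

$$\Big|\sum_{j\ne i}|B_{ij}|^2f_j\Big|\le\frac1n|h_i^TQh_i|,\qquad Q=R_i\Big(\frac1n\sum_{j\ne i}f_jh_jh_j^T\Big)R_i^*.$$

Since $\pm Q\preceq R_i\hat H_iR_i^*\preceq|R_i|$, (19) bounds $\|H^{1/2}QH^{1/2}\|_F$. By (Q), $h_i^TQh_i$ is thus within $CN^{3/2}\sqrt n$ of

$$\operatorname{tr}(HQ)=\frac1n\sum_{j\ne i}f_ju_j,\qquad u_j=\|H^{1/2}R_ih_j\|^2=\frac{\|H^{1/2}R_{ij}h_j\|^2}{|1+h_j^TR_{ij}h_j/n|^2}.$$

By (Q), the numerator is within $C\|A_{ij}\|\|A_{ij}\|_F\le CN^{7/2}\sqrt n$ of $\|A_{ij}\|_F^2$. By the rank-one bound, this differs from $\|A_i\|_F^2$ by at most $64N^4$. As for the diagonal terms, the reciprocal of the denominator is within $CN^2n^{-1/2}$ of $|1+\operatorname{tr}A_i/n|^{-2}$.

Hence $u_j$ is within $CN^5\sqrt n$ of

$$\bar u=\frac{\|A_i\|_F^2}{|1+\operatorname{tr}A_i/n|^2}\le4N^3n,$$

which does not depend on $j$. Finally, $\mathbb E|n^{-1}\sum_{j\ne i}f_j|\le n^{-1/2}$. These bounds prove (18).

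**Step 4: The largest eigenvalue.** Put

$$D=\hat K^--\tau\hat\Pi-\delta\hat J=(\hat K^--\delta I)-(\tau-\delta)\hat\Pi.$$

On $\mathcal E$, equations (14) and (15) give

$$\|D\|\le C,\qquad\|D1\|_n\le C\eta,\qquad\lambda_{\max}(D)\le\tau-\delta+C\eta. \tag{20}$$

For $f$ as in Step 3, $(\hat K^--\delta I)f$ has entries bounded by two on $\mathcal E$, and $\mathbb E\|\hat\Pi f\|_n^2\le1/n$. Thus (16) gives $\mathbb E[\mathbf 1_{\mathcal E}\|Df\|_n^2]\le C/N$.

Now fix $g$ with $\|g\|_{L^q}\le1$, and let $g'=g\mathbf 1\{|g|\le N^{1/q}\}$. Decompose

$$g=\mathbb Eg'+2N^{1/q}f+(g-g'),$$

where $f$ is centered and $|f|\le1$. Since $\mathbb E(g-g')^2\le N^{2/q-1}$,

$$\mathbb E[\mathbf 1_{\mathcal E}\|Dg\|_n^2]\le C(\eta^2+N^{2/q-1})\le Cn^{-c}.$$

Apply this to $\Psi e$ for each member $e$ of an orthonormal eigenbasis of $\Sigma$. Both bounds in (11) together yield

$$\mathbb E[\mathbf 1_{\mathcal E}\|D\hat\Psi\Sigma\|_F^2]\le Cn^{-c}.$$

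On $\mathcal E$, we also have

$$\|D\hat\Psi\|^4\le C\|D\hat\Psi\hat\Psi^*\|^2=C\|D\hat\Psi\hat\Sigma\hat\Psi^*D\|\le C(\|D\hat\Psi\Sigma\|+\eta).$$

By Markov's inequality, there is $\rho=Cn^{-c}\ge\eta$ such that, with probability at least $1-\rho$, the event $\mathcal E$ occurs and

$$\|D\hat\Psi\|\le\rho. \tag{21}$$

We work on this event from now on.

Let $0\le u\le\delta$ and $w=\max\{\tau-u,0\}$. Put $T=\Psi W_w\Psi^*$ and $\hat T=\hat\Psi W_w\hat\Psi^*$. By (9), (14) and (15),

$$K+uJ=uI+T+O(\eta),\qquad\hat K-(\delta-u)\hat J=uI+\hat T+D+O(\eta). \tag{22}$$

The norms of $T$ and $\hat T$ equal those of $W_w^{1/2}\Sigma W_w^{1/2}$ and $W_w^{1/2}\hat\Sigma W_w^{1/2}$. They therefore differ by at most $\eta$.

Let $V$ be the spectral projection of $\hat T$ on $[\sqrt\rho,\infty)$. By (21), $\|D\hat T\|\le C\rho$, so $\|DV\|\le C\sqrt\rho$. Hence

$$\hat T+D=V\hat TV+(I-V)D(I-V)+O(\sqrt\rho).$$

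By (20),

$$-C\eta\le\lambda_{\max}(D)\le w+C\eta\le\|\hat T\|+C\eta.$$

It follows that $\lambda_{\max}(\hat T+D)=\|\hat T\|+O(\sqrt\rho)$, including when $V=0$. Substitution in (22) gives

$$\big|\lambda_{\max}(\hat K-(\delta-u)\hat J)-F(u)\big|\le C\sqrt\rho.$$

Taking $u=\delta$ proves (i). Taking $u=0$ proves (iii), since $F(0)\ge1/2$. Part (ii) follows from (i), because (22), (15) and (10) give

$$1/a_*\le F(\delta)\le\|K^+\|+\tau+C\eta\le1/a_E+C\eta.$$

**Step 5: The prediction error.** Take $u=0$, $W=W_\tau$ and $\vartheta\ge C\sqrt\rho$. Since $a\le2$, Step 4 shows that the inverses of $I-aK$, $I-aT$, $I-a\hat T$ and $I-a\tilde K$ have norm at most $2/\vartheta$. The identity

$$(I-aW\hat\Sigma)^{-1}=I+aW\hat\Psi^*(I-a\hat T)^{-1}\hat\Psi$$

bounds its left side by $C/\vartheta$. The same bound holds without hats.

Let $e_0=(0,1)$, so that $\hat\Psi e_0=1$, and put

$$x=(I-a\hat T)^{-1}1=\hat\Psi(I-aW\hat\Sigma)^{-1}e_0.$$

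By (21) and (22), $\|(I-a\tilde K)x-1\|_n\le C\rho/\vartheta$. Thus the first term in (iv) is within $C\rho/\vartheta^2$ of

$$\langle1,x\rangle_n=\langle e_0,\hat\Sigma(I-aW\hat\Sigma)^{-1}e_0\rangle.$$

Replacing $\hat\Sigma$ by $\Sigma$ gives $\langle1,(I-aT)^{-1}1\rangle$. This replacement, and the subsequent replacement of $T$ by $K$, each cost at most $C\eta/\vartheta^2$. This proves (iv). $\square$

For Gaussian designs the function $F$ is explicit.

**Corollary 2.** *Let $h$ be centered Gaussian. With probability at least $1-Cn^{-c}$, for absolute constants $c,C>0$, the gain $\hat a_*$ is within a factor $1\pm Cn^{-c}$ of the unique root $a\in(0,1/(\delta+\lambda_1))$ of*

$$a\operatorname{tr}H+\sum_k\frac{a^2\lambda_k^2}{1-a(\delta+\lambda_k)}=2. \tag{23}$$

*Moreover, $\hat a_*\ge\big(\tfrac{3+\sqrt3}6-Cn^{-c}\big)a_*$. The constant $\tfrac{3+\sqrt3}6\approx0.789$ is sharp.*

*Proof:* Write $h=(\sqrt{\lambda_k}\xi_k)_k$ with standard normal $\xi_k$. The range of $K$ is contained in the span of the orthonormal functions $1$, $(\xi_k^2-1)/\sqrt2$ and $\xi_k\xi_l$ for $k<l$. The last of these are eigenfunctions, with eigenvalues $2\lambda_k\lambda_l/(\lambda_k+\lambda_l)\le\lambda_1$.

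On the span of the others, $K+uJ$ has corner entry $\operatorname{tr}H/2$, remaining diagonal entries $\lambda_k+u$, and first row and column entries $\lambda_k/\sqrt2$. All other entries vanish. Its largest eigenvalue exceeds $\lambda_1+u$. Its characteristic equation at $u=\delta$, written for the reciprocal eigenvalue, is (23). Theorem 1(i) gives the first claim.

At $u=0$, the equation becomes the classical condition $\sum_kx_k/(1-x_k)=2$ with $x_k=a_*\lambda_k$ [2], [3]. Since $a_E=2/(\operatorname{tr}H+2\lambda_1)$,

$$\frac{a_*}{a_E}=\frac12\sum_kx_k+x_1\le1+\frac12\Big(3x_1-\frac{x_1}{1-x_1}\Big)\le3-\sqrt3.$$

Theorem 1(ii) gives the lower bound. Example 1 below shows sharpness. $\square$

Light tails alone cannot replace (Q). An equal mixture of two centered Gaussians is sub-Gaussian relative to $H$ with an absolute constant, since each component covariance is at most $2H$. Even this class admits no dimension-free estimator.

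**Theorem 3.** *For every $n$, there is a dimension $m$ with the following property. For every estimator $\check a(h_1,\dots,h_n)$, some equal mixture of two centered Gaussians on $\mathbb R^m$ satisfies*

$$\mathbb P(|\check a/a_*-1|>0.01)\ge1/3.$$

*Proof:* Let $m=3M$. Take component covariances

$$S_1=I/m,\qquad S_2=\operatorname{diag}(\beta_1I_M,\beta_2I_M,\beta_3I_M)/m,$$

where $\beta$ is either $(0,6,6)$ or $(2,2,8)$. Both choices have sum $12$ and sum of squares $72$. We have

$$\mathbb E(h^TPh)^2=\frac12\sum_{j=1}^2(\operatorname{tr}PS_j)^2+\sum_{j=1}^2\operatorname{tr}(PS_jPS_j).$$

The last sum lies between zero and $(16/m)\operatorname{tr}(PHP)$. By (2), $2/a_*$ therefore tends, as $M\to\infty$, to the largest eigenvalue of

$$\big(\langle S_j,\mathcal L_H^{-1}S_{j'}\rangle\big)_{j,j'}=\begin{pmatrix}\gamma&1-\gamma\\1-\gamma&3+\gamma\end{pmatrix},\qquad\gamma=\frac13\sum_l\frac1{1+\beta_l}.$$

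The two values $\gamma=3/7$ and $\gamma=7/27$ give $3.533\ldots$ and $3.432\ldots$. Their ratio exceeds $1.01/0.99$.

Now rotate the design by a uniformly random orthogonal matrix, which leaves $a_*$ unchanged, and reveal the component labels of the samples. Given the labels and the Gram matrix, the data are uniform on a rotation orbit under either choice of $\beta$.

Given the labels, $m$ times the unnormalized Gram matrix is a sum of $M$ IID symmetric matrices. Their mean and covariance depend on $\beta$ only through $\sum\beta_l$ and $\sum\beta_l^2$. A sum of $n$ of them has a density, since it contains an independent nonsingular Wishart term.

The multivariate Prokhorov theorem (see [16]) states that standardized sums of square-integrable IID vectors converge to the Gaussian law in total variation when some partial sum has a density. Hence the total variation distance between the two data laws tends to zero.

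For large $M$, the two intervals of 1% accuracy are disjoint, so the two failure probabilities sum to at least $2/3$. One of them is at least $1/3$, and this remains true for some fixed rotation. $\square$

**Remark 1.** The energy criterion does not survive sampling. If $h_1,\dots,h_n$ are linearly independent, then $(v^Th_i)_i$ ranges over all of $\mathbb R^n$, and (2) gives

$$\hat a_E=2/\max_i\|h_i\|^2. \tag{24}$$

**Remark 2.** No correction is needed when the spectrum is concentrated on $o(n)$ directions. Each term of (5) is at most $\hat\lambda_{\max(k,l)}$, so $\delta\le\frac2n\sum_{j=0}^{n-1}\sum_{k>j}\hat\lambda_k$. Ky Fan's principle gives $\mathbb E\sum_{k>j}\hat\lambda_k\le\sum_{k>j}\lambda_k$. Therefore

$$0\le\mathbb E[F(\delta)-1/a_*]\le\mathbb E\delta\le2\sum_k\min\{k/n,1\}\lambda_k.$$

**Remark 3.** The condition $q>2$ cannot be weakened to $q=2$. In dimension one, let $h^2=p^{-1/2}$ with probability $p$ and $h^2=1$ otherwise. As $p\to0$, (Q) holds with $q=2$ and bounded $L$, and $a_*\to1$. For $p\ll1/n$, the sample is indistinguishable from that of $h^2\equiv1$, for which $a_*=2$.

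The shift $\delta J$ has a dynamical meaning. With fresh data, error placed in weakly excited directions is later seen almost equally by all design vectors, which is the term $\tau\Pi$ in (9). With stored data, a portion $\delta$ returns to the sample that produced it. Samples that generate large errors then meet those errors again, and the stability limit falls.

## III. Numerical Examples

The values below are evaluated from the formulas of Section II. They are limits, not simulation results.

**Example 1.** Let $h$ be centered Gaussian with $H=\operatorname{diag}(1,\frac3MI_M)$, and let $M,n\to\infty$. Then $a_E=1/3$ and $a_*\to1-1/\sqrt3$. Equation (23) reduces to

$$4a+\frac{a^2}{1-a(1+\delta)}=2.$$

If $M/n\to0$, then $\delta\to0$ by Remark 2. If $M/n\to\infty$, then $n\hat\lambda_k\to3$ uniformly for $2\le k\le n$, and $\delta\to3/2$. If $M=n$, eigenvalue interlacing gives $\delta\to3\mathbb E[XY/(X+Y)]\approx0.907$, where $X,Y$ are independent with the Marchenko–Pastur law of ratio one.

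| Regime | $\delta$ | $\hat a_*$ | Corrected gain $\tilde a$ | True $a_*$ |
|---|---|---|---|---|
| $M/n\to0$ | 0 | 0.423 | 0.423 | 0.423 |
| $M=n$ | 0.907 | 0.376 | 0.423 | 0.423 |
| $M/n\to\infty$ | 1.5 | 0.333 | 0.423 | 0.423 |

*Table I. Limits in probability for Example 1.*

Both ends of Theorem 1(ii) are attained, and the last row attains the constant of Corollary 2. In the last two rows, (24) gives $\hat a_E\sim1/\log n\to0$.

**Example 2.** Take $M\ge n$, and replace the first element in Example 1 by an independent unit-variance Student variable with five degrees of freedom. Its kurtosis is $9$, so $a_E=1/6$. Condition (Q) holds for $2<q<5/2$.

By (24), $\hat a_E$ is of order $n^{-2/5}$, whereas Theorem 1 gives $\hat a_*\ge1/6-o(1)$. With probability tending to one, LMS resampling these data is therefore mean-square stable at $a=0.16$. This holds even though some individual updates amplify the error along their design vector by a factor of order $n^{2/5}$.

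## IV. Conclusion and Future Work

Under (Q), sample means can be used in the Lyapunov criterion in any dimension. The resulting gain is asymptotically safe for fresh data and is at least the population energy gain. Subtracting $\delta\hat J$ removes its bias and also recovers the steady-state prediction error (4). Theorem 3 shows that such dimension-free estimation is impossible under sub-Gaussian tails alone.

The exponent $c$ produced by our proof is small, and we have not optimized it. Whether the rate $n^{-1/2}$ holds up to logarithms for light-tailed designs satisfying (Q) is left open. Other directions are mini-batch updates and temporally dependent samples.
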